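# Limits of Pipelined Forward Gradients at Random Initialization: A Square-Root Law and a Sharp Broadcast Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncFGD trains a network on a pipeline of $K$ workers whose only feedback is a broadcast from the last stage. We ask how good a gradient any method with this communication pattern can obtain. We consider one input to a bias-free, scalar-output ReLU network of width $n$ and depth $L\le n$ at Gaussian initialization. The network is split into $K$ equal modules, each of depth at most a small constant times $n$. With $b\ge1$ broadcast bits, the best expected squared cosine with the gradient, averaged over layers, is

$$\Theta\Big(\min\Big\{1,\ \frac{bL}{nK},\ \frac1K\sqrt{\frac{bL}{n}}\Big\}\Big).$$

The impossibility result allows unlimited computation and forward communication. A simple algorithm, RelayFGD, attains the bound. For fixed module depth, as first $n$ and then $K$ tend to infinity, we also find a sharp threshold. The optimal squared cosine tends to one above $1/(4\ln 2)\approx0.36$ broadcast bits per neuron, and stays bounded away from one below it.

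## 1 Introduction

Memory is scarce on edge devices, and much of the memory used in training holds activations for the backward pass. Forward gradient descent (FGD) avoids this cost by estimating gradients from directional derivatives [2, 3]. Zhao, Zhang, Huo and Gu [1] turned FGD into a pipeline, AsyncFGD. Each worker passes activations and tangents to the next, and the last one broadcasts a scalar.

The remaining obstacle is the quality of the estimate. The second-moment bound in [1, Lemma 5.3] carries a factor $d+4$, where $d$ is the number of parameters, and both convergence theorems there inherit it. Perturbing activations reduces this factor [4]. This leaves open how much of the loss is forced by the one-way pipeline itself.

Counting unknowns does not settle the question. The error signals of successive layers are related by Jacobians that the downstream worker knows, so one broadcast bit can serve many layers. When these Jacobians are surjective, the exact error signal of the first layer determines all the others [8].

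We settle the question for one input to a scalar-output ReLU network at Gaussian initialization. We measure a method by its *alignment*, the expected layer-averaged squared cosine with the gradient.

- Suppose that $L\le n$ and that $nK/L$ exceeds an absolute constant. For $\rho$ between $L/(nK)$ and a small constant, alignment $\rho$ takes $\Theta(\rho nK/L+\rho^2nK^2/L)$ broadcast bits. Thus, for a fixed network, the cost of a small constant alignment is quadratic in the number of workers.
- This cost is attained by RelayFGD, which forms a tangent from broadcast signs and sends it down the pipeline.
- For fixed module depth, in the limit of large width and then many modules, the threshold for recovering the gradient directions is $1/(4\ln2)$ bits per neuron. It does not depend on the module depth.

These results concern the information available about one gradient. They are not lower bounds on the time to train a network.

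## 2 Related Works

### 2.1 Forward Gradients and Reuse of Error Signals

On average, $T$ isotropic probes in dimension $V\ge T$ capture a fraction $T/V$ of the squared norm of the probed vector. For our networks, $V$ has order $n^2L$ under weight perturbation [1, 2] and order $nL$ under activity perturbation [4, 5]. Singhal et al. [6] improve the probes using ReLU masks and partial backpropagation. Qin and Huang [7] remove the output head from the probed space.

Moonwalk [8] reconstructs error signals exactly in a forward sweep with inverse Jacobians. PEPITA [9] sends an error-modulated input through a second forward pass. Synthetic gradients [10] let a module backpropagate from an estimated error signal. RelayFGD combines ingredients of these kinds. To our knowledge, its rate and the optimality of that rate are new.

### 2.2 Information Limits and Random Matrix Products

Baldi and Sadowski [11] estimate the information delivered by the feedback channels of several specific algorithms. Alabdulkareem and Honorio [12] prove lower bounds for estimating gradients from a noisy function-value oracle. Our workers can also inspect all upstream weights, and our bound covers every rule for using them.

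Our reduction to linear networks adapts the sign symmetrization of Hanin and Nica [13, Proposition 2]. The threshold is an analogue of the data-rate theorem in control [14], and its constant is the Furstenberg entropy [15] of Gaussian matrices acting on the sphere. The proofs also use a standard maximal inequality [16, Section 2.5] and a chain-rule identity familiar from directed information [17].

## 3 Preliminaries

**Network.** Fix an input $h_0\in\mathbb R^n\setminus\{0\}$, and let

$$z_l=W_lh_{l-1},\qquad h_l=\max(z_l,0)\quad(1\le l\le L),\qquad F=\langle a,h_L\rangle .$$

The entries of $W_l\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$ are independent $N(0,2/n)$. Write $D_l=\operatorname{diag}(\mathbf 1_{z_l>0})$. The error signals and gradients are

$$\delta_L=D_La,\qquad \delta_{l-1}=D_{l-1}W_l^\top\delta_l,\qquad G_l=\delta_lh_{l-1}^\top .$$

The gradient of any differentiable loss of $F$ is a scalar multiple of $(G_l)_l$.

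**Forward Protocols.** Let $L=pK$. Worker $k\in\{1,\dots,K\}$ holds the layers $\mathcal G(k)=\{(k-1)p+1,\dots,kp\}$. A final stage, the *head*, holds $a$. We count it separately because it needs no feedback.

**Definition 3.1.** A *$b$-bit forward protocol* has shared randomness $U$, independent of the weights. The head broadcasts $M\in\{0,1\}^b$, a measurable function of $(W_1,\dots,W_L,a,U)$. For each $l\in\mathcal G(k)$, worker $k$ outputs a matrix $\hat G_l$, a measurable function of $(W_1,\dots,W_{kp},U,M)$. The *alignment* is

$$\frac1L\sum_{l=1}^L\mathbb E\cos^2(\hat G_l,G_l).$$

We use the Frobenius inner product and set the cosine to zero if either argument vanishes. Let $\rho^*(b)$ be the supremum of the alignment over all $b$-bit forward protocols.

The definition covers interaction over many steps: take $M$ to be the whole broadcast transcript. It also covers training data independent of the initial weights, which can be included in $U$.

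**Gaussian Chains.** A *Gaussian chain* with widths $n_1,\dots,n_L$ and $n_{L+1}=1$ consists of independent standard Gaussian matrices $A_l\in\mathbb R^{n_l\times n_{l-1}}$, $2\le l\le L+1$. Its error directions $x_l$ are defined by

$$x_{L+1}=1,\qquad \xi_l=A_{l+1}^\top x_{l+1},\qquad x_l=\xi_l/\|\xi_l\|.$$

Write $A_{\le l}=(A_2,\dots,A_l)$. Square brackets denote restriction to sets of coordinates.

**Lemma 3.2.** *Let $E_1,\dots,E_L$ be independent uniform diagonal sign matrices, independent of the network. There are independent uniform subsets $S_1,\dots,S_L$ of $\{1,\dots,n\}$ such that the following hold conditionally on any nonempty values of these sets.*

1. *Almost surely, $S_l$ is the set of active units in layer $l$.*
2. *The matrices $A_l=\sqrt{n/2}\,(E_lW_lE_{l-1})[S_l,S_{l-1}]$ and $A_{L+1}=\sqrt{n/2}\,(E_La)[S_L]^\top$ form a Gaussian chain. The vector $(E_l\delta_l)[S_l]$ is a positive multiple of $x_l$.*
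3. *After further conditioning on variables independent of the chain, $(W_i,E_i)_{i\le l}$ is a function of $A_{\le l}$ for every $l$.*

## 4 RelayFGD

### 4.1 Relaying a Tangent

Suppose that a tangent evolves by the forward-mode rule $o_l=D_lW_lo_{l-1}$, starting on active units. Then

$$\langle o_l,\delta_l\rangle=\langle o_{l-1},\delta_{l-1}\rangle .$$

A tangent correlated with one error signal therefore remains correlated with later ones. The reciprocal of its squared cosine grows by about one per layer; Eq. (7) below gives the exact recursion. A weak estimate thus keeps most of its value over many layers.

### 4.2 The Algorithm

The algorithm has two integer parameters, $m$ and $s$. Group the modules into $\lfloor K/s\rfloor$ *segments* of $s$ consecutive modules. Workers left over output zero. The first layer of a segment is its *anchor*.

**Algorithm 1 (RelayFGD).** For each segment, with anchor $l_0$:

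1. **Probe.** For each of the first $m$ active units $i$ of layer $l_0$ (all of them, if there are fewer), send the coordinate tangent $e_i$ forward. The head obtains $\delta_{l_0,i}$ and broadcasts its sign.
2. **Relay.** Set $o_{l_0}=\sum_i\operatorname{sign}(\delta_{l_0,i})e_i$. Compute $o_l=D_lW_lo_{l-1}$ to the end of the segment.
3. **Estimate.** Each worker $k$ in the segment sets $\hat\delta_{kp}=o_{kp}$. Within its own module it computes $\hat\delta_{l-1}=D_{l-1}W_l^\top\hat\delta_l$ and outputs $\hat G_l=\hat\delta_lh_{l-1}^\top$.

The algorithm broadcasts at most $m\lfloor K/s\rfloor$ bits. With the weights held fixed and probes pipelined as in [1], it takes $m\lfloor K/s\rfloor+O(K)$ pipeline steps. Each worker uses only its own weights and activations, together with the vectors it receives.

## 5 Alignment Analysis

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Define

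$$r=\frac np=\frac{nK}{L},\qquad \Psi(b)=\min\Big\{1,\ \frac br,\ \sqrt{\frac b{rK}}\Big\}.$$

**Assumption 5.1.** $L\le n$ and $r\ge r_0$, where $r_0$ is a sufficiently large absolute constant.

This assumption gives $K\le r$, so $\Psi(b)\ge1/r$ for $b\ge1$. The following lemma is the source of the square root.

**Lemma 5.2.** *Take a Gaussian chain of any length $L$, with widths at most $n$. For every $\mu\in\{0,1\}^b$ and $l\le L$, let $u_l^\mu\in\mathbb R^{n_l}$ be a unit vector determined by $A_{\le l}$. For every random message $M$, however it depends on the chain,*

$$\mathbb E\sum_{l=1}^L\langle u_l^M,\xi_l\rangle^2\le L+4\sqrt{nLb}+2b .$$

For a fixed message, the summands can be strongly dependent. The proof writes their sum as the difference of two chi-square variables, obtained by revealing the chain in two different orders.

**Theorem 5.3 (Impossibility).** *Under Assumption 5.1, $\rho^*(b)\le C\Psi(b)$ for every integer $b\ge1$.*

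**Theorem 5.4 (Attainability).** *Under Assumption 5.1, let $b\ge1$ be an integer, and set*

$$m=\lceil r\Psi(b)/8\rceil,\qquad s=\min\{K,\lceil1/\Psi(b)\rceil\}.$$

*Then RelayFGD broadcasts at most $b$ bits and has alignment at least $c\Psi(b)$. This holds even if negative cosines are counted as zero.*

Solving the two bounds for $b$ gives the cost of a prescribed alignment.

**Corollary 5.5.** *Under Assumption 5.1, for $1/r\le\rho\le c$, the least $b\ge1$ for which alignment $\rho$ is attainable is*

$$\Theta\Big(\rho\,\frac{nK}{L}+\rho^2\,\frac{nK^2}{L}\Big).$$

**Remark 5.6.** Run AsyncFGD for $T$ steps with $w$-bit broadcasts and data independent of the initialization. The weight displacements are the outputs of a $wT$-bit forward protocol. Under Assumption 5.1, their alignment with the initial gradient at any fixed input is therefore at most $C\Psi(wT)$. This holds for every tangent distribution, local optimizer and fixed staleness schedule.

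Suppose also that a step broadcasts $O(1)$ bits and takes time proportional to $p$. The optimal time to reach a small constant alignment is then $\Theta(p\cdot nK^2/L)=\Theta(nK)$. It increases with the number of workers.

For alignment close to one, we can identify the exact constant.

**Theorem 5.7 (Sharp threshold).** *Fix $p\ge1$ and $\beta>0$. Let $L=pK$, $b=\lfloor\beta nL\rfloor$ and $\beta^*=1/(4\ln2)$.*

1. *If $\beta>\beta^*$, then $\lim_{K\to\infty}\liminf_{n\to\infty}\rho^*(b)=1$.*
2. *If $\beta<\beta^*$, then $\sup_{K\ge1}\limsup_{n\to\infty}\rho^*(b)<1$.*

**Remark 5.8.** About half of the units are active, so the threshold is half a nat per active unit. In this order of limits, the required rate stays bounded as the error tends to zero.

## 6 Limitations and Discussion

We treat one input, a scalar output and Gaussian initialization. The weight distribution matters. In a linear network with orthogonal layers, a relayed tangent keeps its cosine at every depth. Training may also make downstream weights predictable from upstream ones.

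RelayFGD is not designed to be unbiased, so the convergence proof in [1] does not transfer to it. Its last step stores the activations of one module. We report no experiments and have not optimized the constants. The code in Theorem 5.7(1) is not claimed to be efficient. The exact limiting curve below $\beta^*$, and the behavior at $\beta^*$, remain open.

## 7 Conclusion

For the random ReLU networks considered here, we determined up to constants how well a one-way pipeline can align with a gradient at every broadcast budget. Relaying a tangent is optimal in order, and constant alignment needs feedback quadratic in the number of workers. In the wide and deep limit, recovery of the gradient directions has a sharp threshold of half a nat per active unit.

## A Appendix

Appendices B and C prove the two lemmas. Appendix D gives estimates for one module, and Appendices E to G prove the theorems. Matrix norms are operator norms unless marked otherwise. We first record two standard tools.

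**Selecting a message.** Let $\lambda>0$, and suppose that $\mathbb Ee^{\lambda Z^\mu}\le e^\psi$ for all $\mu\in\{0,1\}^b$. Jensen's inequality and $e^{\lambda Z^M}\le\sum_\mu e^{\lambda Z^\mu}$ give, for every random $M$,

$$\mathbb EZ^M\le(b\ln2+\psi)/\lambda.\tag{1}$$

If $Z\sim\chi^2_\nu$, then $\ln\mathbb Ee^{\lambda(Z-\nu)}\le\nu\lambda^2/(1-2\lambda)$ for $0<\lambda<1/2$, and $\ln\mathbb Ee^{\lambda(\nu-Z)}\le\nu\lambda^2$ for $\lambda>0$. When every $Z^\mu$ has law $\chi^2_\nu$, optimizing (1) therefore gives

$$\nu-2\sqrt{\nu b}\le\mathbb EZ^M\le\nu+2\sqrt{\nu b}+2b.\tag{2}$$

**Gaussian conditioning.** Let $\Pi_l=I-x_lx_l^\top$. A Gaussian chain has the representation

$$A_{l+1}=x_{l+1}\xi_l^\top+\Pi_{l+1}B_{l+1},\tag{3}$$

where all the $\xi_l$ and $B_l$ are independent and standard Gaussian. Indeed, put $B_{l+1}=\Pi_{l+1}A_{l+1}+x_{l+1}\zeta_l^\top$ with a fresh standard Gaussian vector $\zeta_l$. Given the later layers, $x_{l+1}$ is fixed and $(\xi_l,B_{l+1})$ is standard Gaussian. Backward induction proves the claim.

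## B Proof of Lemma 3.2

We construct the joint law. Draw $\tilde W_l$ and $\tilde a$ with the laws of $W_l$ and $a$, and draw independent uniform sets $S_l$. Put $E_0=I$ and $\operatorname{sign}0=1$. Recursively, let $y_l=\tilde W_lE_{l-1}h_{l-1}$, and set

$$(E_l)_{ii}=\begin{cases}\operatorname{sign}y_{l,i},&i\in S_l,\\-\operatorname{sign}y_{l,i},&i\notin S_l,\end{cases}\qquad W_l=E_l\tilde W_lE_{l-1}.$$

Finally set $a=E_L\tilde a$.

Given the earlier layers, $\tilde W_lE_{l-1}$ has independent $N(0,2/n)$ entries, and $E_l$ is uniform and independent of it. By symmetry, $W_l$ has the same Gaussian law and is independent of $E_l$. Hence all the $W_l$, $E_l$ and $a$ are independent, with the required laws.

Since $z_l=E_ly_l$, part 1 follows by induction when no set is empty. Part 2 follows from

$$E_L\delta_L=D_L\tilde a,\qquad E_{l-1}\delta_{l-1}=D_{l-1}\tilde W_l^\top E_l\delta_l.$$

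For part 3, condition on all entries of the $\tilde W_l$ and $\tilde a$ that do not occur in the chain, and follow the recursion. ∎

**Consequence for protocols.** Condition as in part 3, and also on $U$. For a fixed message $\mu$ and $l\in\mathcal G(k)$, let $\hat G_l^\mu$ be the corresponding output. Then $v_l^\mu=(E_l\hat G_l^\mu h_{l-1})[S_l]$ is determined by $A_{\le kp}$. We have $\langle\hat G_l^\mu,G_l\rangle=\|\delta_l\|\langle v_l^\mu,x_l\rangle$ and $\|v_l^\mu\|\le\|\hat G_l^\mu\|_F\|h_{l-1}\|$. Therefore

$$\cos^2(\hat G_l,G_l)\le\cos^2(v_l^M,x_l).\tag{4}$$

In the impossibility proofs, we extend the chain by $p$ auxiliary layers of width $n_L$. This preserves the joint law of $(A_{\le L},\xi_L)$, which is all that the protocol uses.

## C Proof of Lemma 5.2

Let $\nu=\sum_{l=1}^Ln_{l+1}\le nL$, and define

$$X^\mu=\sum_{l=1}^L\|A_{l+1}u_l^\mu\|^2,\qquad Y^\mu=\sum_{l=1}^L\|\Pi_{l+1}B_{l+1}u_l^\mu\|^2 .$$

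Reveal $A_2,A_3,\dots$ in order. Each $u_l^\mu$ is known before $A_{l+1}$, so $X^\mu\sim\chi^2_\nu$.

Alternatively, reveal all the $\xi_l$ first, and then $B_2,B_3,\dots$. By (3), both $u_l^\mu$ and $\Pi_{l+1}$ are known before $B_{l+1}$. Hence $Y^\mu\sim\chi^2_{\nu-L}$.

The two terms in (3) have orthogonal ranges, so

$$\sum_{l=1}^L\langle u_l^\mu,\xi_l\rangle^2=X^\mu-Y^\mu .$$

Apply the upper bound in (2) to $X^M$ and the lower bound to $Y^M$. ∎

## D Estimates for One Module

Appendices D to F use Assumption 5.1. By Hoeffding's inequality, some $|S_l|$ is below $n/4$ with probability at most $Le^{-n/8}\le1/n\le\Psi(b)$. It thus suffices to prove Theorems 5.3 and 5.4 conditionally on widths in $[n/4,n]$. Put $q=\lfloor r/40\rfloor$.

**Lemma D.1.**

*(a) Let $Q_1,\dots,Q_j$ be independent, with $j\le p$, $Q_i\sim\chi^2_{d_i}/d_i$ and $d_i\ge n/5$. Except with probability $2e^{-q/2}$, all partial products $Q_1\cdots Q_i$ lie in $[1/e,e]$.*

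*(b) For $0\le t-l<p$, let $J=A_t\cdots A_{l+1}$, with $J=I$ if $t=l$. Let $P=\|J^\top x_t\|^2=\prod_{i=l}^{t-1}\|\xi_i\|^2$. Except with probability $3e^{-q/2}$, we have $\|J\|^2\le CpP$.*

*Proof.* (a) For $Q\sim\chi^2_d/d$ and $q\le d/8$,

$$\mathbb EQ^q=\prod_{i=0}^{q-1}(1+2i/d),\qquad\mathbb EQ^{-q}=\prod_{i=1}^q(1-2i/d)^{-1}.$$

Both lie in $[1,e^{4q^2/d}]$. Thus $(Q_1\cdots Q_i)^{\pm q}$ are submartingales with means at most $e^{20q^2/r}\le e^{q/2}$. Apply Doob's maximal inequality at level $e^q$.

(b) Let $g$ be an independent standard Gaussian vector. Then $\|Jg\|^2$ is a product of independent chi-square variables with $n_l,\dots,n_t$ degrees of freedom. Also $\|Jg\|\ge\|J\|\,|\langle g,v\rangle|$ for a top right singular vector $v$. Since $(2q-1)!!\ge(q/e)^q$,

$$(q/e)^q\,\mathbb E\|J\|^{2q}\le\mathbb E\|Jg\|^{2q}\le e^{q/2}(n_l\cdots n_t)^q .$$

By Markov's inequality, $\|J\|^2\le e^2n_l\cdots n_t/q$ except with probability $e^{-q/2}$. By (a), $P\ge n_l\cdots n_{t-1}/e$ except with probability $2e^{-q/2}$. Finally, $n_t/q\le80p$. ∎

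## E Proof of Theorem 5.3

Use (4) and the extended chain. Fix an offset $0\le j<p$. For module $k$, write $t=kp$ and $l=t-j$, and take $J,P$ as in Lemma D.1. It suffices to bound the average of $\mathbb E\cos^2(v_l^M,x_l)$ over $k$.

Let $u_t^\mu$ be the normalization of $Jv_l^\mu$, or a fixed unit vector if $Jv_l^\mu=0$. Continue through the next module by

$$u_{i+1}^\mu=\frac{A_{i+1}u_i^\mu}{\|A_{i+1}u_i^\mu\|},\qquad t\le i<t+p-1.$$

The ranges $[t,t+p-1]$ are disjoint for different $k$, and each $u_i^\mu$ is determined by $A_{\le i}$. Use fixed unit vectors at all other layers.

Call $k$ *regular* if $\|J\|^2\le CpP$, with the constant of Lemma D.1(b), and

$$\prod_{i=t}^{t'}\frac{\|\xi_i\|^2}{n_i}\ge\frac1e\qquad\text{for all }t\le t'<t+p.$$

This event does not involve the message. It fails with probability at most $5e^{-q/2}\le C/r$. Since $x_l=J^\top x_t/\sqrt P$, a regular $k$ satisfies

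$$\cos^2(v_l^\mu,x_l)\le\frac{\|J\|^2}{P}\langle u_t^\mu,x_t\rangle^2\le Cp\,\langle u_t^\mu,x_t\rangle^2.\tag{5}$$

**The linear bound.** For regular $k$ we have $\|\xi_t\|^2\ge n/(4e)$. Thus (5) is at most $(C/r)\langle u_t^\mu,\xi_t\rangle^2$. Since $\xi_t$ is independent of $A_{\le t}$, this squared inner product has law $\chi_1^2$ for each $\mu$. By (2), including the irregular event,

$$\mathbb E\cos^2(v_l^M,x_l)\le Cb/r.$$

**The square-root bound.** Call $k$ *stretched by $\mu$* if

$$\prod_{i=t}^{t'}\frac{\|A_{i+1}u_i^\mu\|^2}{n_{i+1}}>e\qquad\text{for some }t\le t'<t+p.$$

For fixed $\mu$, all these factors are independent normalized chi-square variables. By Lemma D.1(a), the number $Z^\mu$ of stretched modules satisfies $\mathbb Ee^{qZ^\mu/2}\le3^K$. Hence (1) gives $\mathbb EZ^M\le C(b+K)/r$.

Suppose that $k$ is regular and not stretched by $\mu$. Iterating

$$\langle u_{i+1}^\mu,x_{i+1}\rangle=\langle u_i^\mu,x_i\rangle\frac{\|\xi_i\|}{\|A_{i+1}u_i^\mu\|}$$

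gives, for $t\le t'<t+p$,

$$\langle u_{t'}^\mu,\xi_{t'}\rangle^2=\langle u_t^\mu,x_t\rangle^2\frac{\prod_{i=t}^{t'}\|\xi_i\|^2}{\prod_{i=t}^{t'-1}\|A_{i+1}u_i^\mu\|^2}\ge e^{-2}n_t\langle u_t^\mu,x_t\rangle^2 .$$

Sum over the $p$ values of $t'$ and use (5):

$$\cos^2(v_l^\mu,x_l)\le\frac Cn\sum_{i=t}^{t+p-1}\langle u_i^\mu,\xi_i\rangle^2.\tag{6}$$

Now take $\mu=M$. Use (6) where it applies, and bound the other squared cosines by one. Lemma 5.2, for the chain of length $L+p\le2L$, gives

$$\frac1K\sum_{k=1}^K\mathbb E\cos^2(v_{kp-j}^M,x_{kp-j})\le\frac{C(L+\sqrt{nLb}+b)}{nK}+\frac{C(b+K)}{rK}\le C\Big(\frac1r+\sqrt{\frac b{rK}}+\frac b{rK}\Big).$$

For $1\le b\le rK$, the middle term dominates because $K\le r$. For $b>rK$, we have $\Psi(b)=1$ and the theorem is trivial. ∎

## F Proof of Theorem 5.4

Write $\Psi=\Psi(b)$. Since $r\Psi\ge1$, we have $m\le r\Psi$. Also $m\le n/4$. If $s=K$, the algorithm sends $m\le r\Psi\le b$ bits. Otherwise it sends at most $mK/s\le rK\Psi^2\le b$ bits. In both cases $r/m+s\le10/\Psi$, and the segments cover at least half of the modules.

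Fix a covered module with last layer $t$. Let $l_0$ be its segment's anchor, and let $l=t-j$ with $0\le j<p$. Take $J,P$ as in Lemma D.1.

In chain coordinates, the relayed tangent starts at the vector $v_{l_0}$ whose first $m$ entries are the signs of those of $x_{l_0}$, and whose other entries are zero. Up to positive factors, it evolves by $v_{i+1}=A_{i+1}v_i$. Moreover,

$$\cos(\hat G_l,G_l)=\cos(J^\top Jv_l,x_l).$$

**Step 1: the relayed tangent.** Let $\gamma_i=\cos^2(v_i,x_i)$. By (3), $\langle v_i,x_i\rangle$ stays positive, and

$$\frac1{\gamma_{i+1}}=1+\frac{Y_i}{\|\xi_i\|^2}\,\frac1{\gamma_i},\qquad Y_i=\frac{\|\Pi_{i+1}B_{i+1}v_i\|^2}{\|v_i\|^2}.\tag{7}$$

Given all the $\xi$'s, the vector $v_i$ is determined by $B_{\le i}$. Hence the variables $Y_i\sim\chi^2_{n_{i+1}-1}$ are independent of each other and of the $\xi$'s. With $R_i=\prod_{i'=i}^{t-1}Y_{i'}/\|\xi_{i'}\|^2$, we obtain

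$$\frac1{\gamma_t}=\frac{R_{l_0}}{\gamma_{l_0}}+\sum_{i=l_0+1}^tR_i,\qquad \mathbb ER_i=\frac{n_t-1}{n_i-1}\prod_{i'=i}^{t-1}\Big(1+\frac1{n_{i'}-2}\Big)\le C.$$

The last inequality uses $L\le n$. By Markov's inequality, with probability at least $0.9$, we have $R_{l_0}\le C$ and $\sum_{i>l_0}R_i\le Csp$.

Next, $\gamma_{l_0}=(\sum_{i\le m}|\xi_{l_0,i}|)^2/(m\|\xi_{l_0}\|^2)$. Each coordinate has magnitude below $1/40$ with probability at most $1/40$. Two applications of Markov's inequality show that, with probability at least $0.9$, at least half of the first $m$ magnitudes are at least $1/40$ and $\|\xi_{l_0}\|^2\le20n$. On this event $\gamma_{l_0}\ge cm/n$. Thus, with probability at least $0.8$,

$$\gamma_t\ge\frac c{n/m+sp}\ge\frac{c\Psi}p.\tag{8}$$

**Step 2: amplification within the module.** Start (7) at layer $l$ with the vector $x_l$, and call the resulting products $R_i'$. Since $\langle Jx_l,x_t\rangle^2=P$,

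$$\|Jx_l\|^2/P=\sum_{i=l}^tR_i'.$$

Apply Lemma D.1(a), in reverse layer order, to the numerators and denominators separately. Except with probability $4e^{-q/2}$, every $i\in[l,t]$ satisfies

$$R_i'\ge e^{-2}\prod_{i'=i}^{t-1}\frac{n_{i'+1}-1}{n_{i'}}\ge\frac{e^{-2}}4\Big(1-\frac4r\Big).$$

Together with Lemma D.1(b), this gives, except with probability $7e^{-q/2}$,

$$\|Jx_l\|^2\ge c(j+1)P,\qquad\|J\|^2\le CpP.\tag{9}$$

**Step 3: the cross term.** Write $v=v_l/\|v_l\|=\sqrt{\gamma_l}\,x_l+w$, where $w\perp x_l$. If $j=0$, then $\langle Jw,Jx_l\rangle=0$. If $j>0$, replace $B_{l+1}$ by $B_{l+1}(2x_lx_l^\top-I)$. This preserves the joint law in (3), fixes $v$ and $Jx_l$, and negates $Jw$. In either case, with probability at least $1/2$,

$$\langle Jv,Jx_l\rangle\ge\sqrt{\gamma_l}\,\|Jx_l\|^2.\tag{10}$$

For large $r_0$, (8)–(10) hold together with probability at least $1/4$. On this event the cosine is positive. Using $\|Jv\|^2=P\gamma_l/\gamma_t$, we get

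$$\cos^2(J^\top Jv,x_l)\ge\frac{\langle Jv,Jx_l\rangle^2}{\|J\|^2\|Jv\|^2}\ge\frac{\gamma_t\|Jx_l\|^4}{P\|J\|^2}\ge c\Psi\,\frac{(j+1)^2}{p^2}.$$

The average of $(j+1)^2/p^2$ over $0\le j<p$ is at least $1/3$. Averaging over all layers proves the theorem. ∎

## G Proof of Theorem 5.7

Here $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed. Entropies are in nats.

### G.1 Reduction to Square Matrices

Let $N=\lfloor n/2-n^{2/3}\rfloor$. With probability $1-o(1)$, all widths lie in $[N,N+3n^{2/3}]$. Condition on such widths.

Keep only the first $N$ coordinates in each layer. This gives a Gaussian chain $\bar A_l$ of width $N$, with vectors $\bar\xi_l,\bar x_l$, which we pad with zeros for comparison. Since $A_{l+1}$ is independent of $(x_{l+1},\bar x_{l+1})$,

$$\mathbb E\|\xi_l-\bar\xi_l\|^2=N\,\mathbb E\|x_{l+1}-\bar x_{l+1}\|^2+n_l-N .$$

Also $\|\xi_l\|^2/N\to1$ in probability. Backward induction gives $\mathbb E\|x_l-\bar x_l\|^2=o(1)$ for every $l$, uniformly over these widths. The same argument applies to the extended chain.

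### G.2 Rates Above the Threshold

Include the matrices $E_l$ in the shared randomness. Worker $k$ then knows $\bar A_{\le kp}$, and the head knows the whole chain. An estimate of $\bar x_l$ gives an estimate of $G_l$ by embedding it in the active coordinates, applying $E_l$, and multiplying by $h_{l-1}^\top$. By G.1, it suffices to estimate the $\bar x_l$. We omit the bars in this subsection.

**Quantization.** Fix positive integers $\kappa$ and $\tau$. Divide the layers into blocks of length $\tau$, discarding fewer than $\tau$ layers. Each block has its own shared standard Gaussian matrix $\Gamma\in\mathbb R^{\kappa N\times N}$. Number the layers of one block $1,\dots,\tau$, so that $A_{\le l}$ now refers to its internal matrices. Put $\sigma_l=\operatorname{sign}(\Gamma x_l)$.

For a standard Gaussian vector $g$ and a unit vector $x$, the vector $\sqrt{\pi/2}\,g\operatorname{sign}\langle g,x\rangle$ has mean $x$ and second moment $\pi N/2$. Averaging over the rows of $\Gamma$ gives

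$$\mathbb E\cos^2(\Gamma^\top\sigma_l,x_l)\ge1-\frac{\pi}{2\kappa}.\tag{11}$$

**Coding.** Take the equal mixture of the uniform law on $\{\pm1\}^{\kappa N}$ and the conditional law of $\sigma_l$ given $(\Gamma,A_{\le l},\sigma_{<l})$. Encode $\sigma_l$ with a Shannon prefix code for this mixture. Its length is at most $\kappa N+2$ bits. Its expected length is at most

$$2+H(\sigma_l\mid\Gamma,A_{\le l},\sigma_{<l})/\ln2.$$

Concatenate the codewords in layer order. Every worker can decode through its own last layer.

By the chain rule,

$$\sum_{l=1}^\tau H(\sigma_l\mid\Gamma,A_{\le l},\sigma_{<l})=H(\sigma_{\le\tau}\mid\Gamma,A_{\le\tau})+\sum_{l=2}^\tau I(\sigma_{<l};A_l\mid\Gamma,A_{<l}).\tag{12}$$

Given $(\Gamma,A_{\le\tau})$, the signs are determined by the cell containing $x_\tau$ in an arrangement of $\kappa N\tau$ hyperplanes in $\mathbb R^N$. There are at most $\sum_{i\le N}\binom{\kappa N\tau}{i}\le(e\kappa\tau)^N$ cells. So the first term on the right of (12) is at most $N\ln(e\kappa\tau)$.

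Next, $\sigma_{<l}$ is a function of $(x_{l-1},\Gamma,A_{<l})$, and $(x_{l-1},A_l)$ is independent of $(\Gamma,A_{<l})$. Each mutual information in (12) is therefore at most $I(x_{l-1};A_l)$.

Given $A_l$, the vector $x_{l-1}$ has the law of the direction of an $N(0,A_l^\top A_l)$ vector. Its density relative to its uniform marginal is $|\det A_l|^{-1}\|A_l^{-\top}x\|^{-N}$. At $x=x_{l-1}$ this equals $\|\xi_{l-1}\|^N/|\det A_l|$.

Now $(\det A_l)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_N$, and $\mathbb E\ln\chi_i^2=\ln i+O(1/i)$. Hence

$$I(x_{l-1};A_l)=\frac12\sum_{i=1}^N\big(\mathbb E\ln\chi_N^2-\mathbb E\ln\chi_i^2\big)=\frac N2+O(\ln N).$$

The expected number of bits in a block is thus at most

$$\frac{n\tau}{2\ln2}\Big(\frac12+\frac{\ln(e\kappa\tau)}\tau+o(1)\Big).$$

Choose $\beta'\in(\beta^*,\beta)$. Then choose $\tau$ so that this is at most $\beta'n\tau$ for large $n$.

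**Meeting the fixed budget.** By (3), different blocks depend on disjoint sets of the variables $\xi_l$, $B_l$ and $\Gamma$. Their code lengths are independent and at most $\tau(\kappa N+2)$. By Chebyshev's inequality, the total exceeds $b$ with probability $O(1/L)$, uniformly in large $n$. The implied constant depends only on $\kappa$, $\tau$ and $\beta-\beta'$. Pad shorter messages, and send an arbitrary message on overflow. By (11),

$$\liminf_{K\to\infty}\liminf_{n\to\infty}\rho^*(b)\ge1-\frac{\pi}{2\kappa}.$$

Since $\kappa$ is arbitrary, part 1 follows. ∎

### G.3 Rates Below the Threshold

Use (4) and the extended chain. Choose $\varepsilon\in(0,1)$ so small that, with $\theta=\varepsilon^{1/(p+1)}$,

$$\omega:=p-(p+1)\theta-\varepsilon>p\beta/\beta^*.$$

For module $k$, let $t=kp$ and $J=N^{-p/2}\bar A_{t+p}\cdots\bar A_{t+1}$. Let $u_k^\mu$ be the normalization of the first $N$ coordinates of $v_t^\mu$, or a fixed unit vector if these vanish. Write $\mathbb B$ for the unit ball in $\mathbb R^N$. Say that $\mu$ *hits* $k$ if

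$$u_k^\mu\in\mathcal C:=J^\top\mathbb B+\varepsilon\mathbb B .$$

**Accurate estimates are hits.** In probability, $\|x_t-\bar x_t\|\to0$ and $\|\bar x_t-J^\top\bar x_{t+p}\|\to0$. Work on the event that both are at most $\varepsilon/4$ for every $k$.

Suppose that $\cos^2(v_t^\mu,x_t)\ge1-\varepsilon^2/4$. Then $\bar x_t$ is within $3\varepsilon/4$ of the span of $v_t^\mu$. Projecting onto the first $N$ coordinates shows that it is also within $3\varepsilon/4$ of the span of $u_k^\mu$. Since both vectors are unit vectors, $u_k^\mu$ is within $3\varepsilon/4$ of $\langle u_k^\mu,\bar x_t\rangle\bar x_t$. It follows that $\mu$ hits $k$.

**Hits are unlikely for a fixed message.** The convex body $\mathcal C$ is independent of $A_{\le t}$, and its law is rotation invariant. It contains the segment from the origin to each of its unit vectors. Consequently,

$$\Pr(\mu\text{ hits }k\mid A_{\le t})\le\frac{\mathbb E\operatorname{vol}\mathcal C}{\operatorname{vol}\mathbb B}.$$

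Its support function satisfies

$$\|Jy\|+\varepsilon\|y\|\le\sqrt{1+\varepsilon}\,\sqrt{\|Jy\|^2+\varepsilon\|y\|^2}.$$

Thus $\mathcal C$ lies in an ellipsoid of relative volume $(1+\varepsilon)^{N/2}\det(J^\top J+\varepsilon I)^{1/2}$.

An independent $N\times N$ standard Gaussian matrix multiplies the expected squared volume spanned by $N-i$ vectors by $N!/i!$. Expanding the determinant in principal minors gives

$$\begin{aligned}
\mathbb E\det(J^\top J+\varepsilon I)&=\sum_{i=0}^N\binom Ni\varepsilon^i\Big(\frac{N!}{i!\,N^{N-i}}\Big)^p\\
&\le\Big(\frac{N!}{N^N}\Big)^p\sum_{i\ge0}\Big(\frac{(N\theta)^i}{i!}\Big)^{p+1}\le e^{-pN+(p+1)N\theta+o(N)}.
\end{aligned}$$

By Jensen's inequality, the conditional probability of a hit is at most $e^{-\Lambda}$, where $\Lambda=(\omega-o(1))n/4$.

**Counting hits.** Whether $\mu$ hits $k$ is determined by $A_{\le(k+1)p}$. Successive conditioning shows that the number $Z^\mu$ of hits satisfies $\mathbb Ee^{\Lambda Z^\mu}\le2^K$. By (1),

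$$\frac{\mathbb EZ^M}K\le\frac{(b+K)\ln2}{K\Lambda}=\frac{p\beta}{\omega\beta^*}+o(1).$$

Outside an event of probability $o(1)$, each module that is not hit has squared cosine below $1-\varepsilon^2/4$ at its last layer. All these estimates are uniform over protocols. Therefore

$$\limsup_{n\to\infty}\rho^*(b)\le1-\frac{\varepsilon^2}{4p}\Big(1-\frac{p\beta}{\omega\beta^*}\Big)<1 .$$

The right side does not depend on $K$, which proves part 2. ∎
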